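# ANCHOR MEMORY LIMITS THE GAIN FROM DISTANCE-AWARE SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-aware Adam (DA-Adam) enlarges each coordinate's learning rate according to its largest displacement from a moving-average anchor. Its authors left open when this improves on Adam, and how the anchor's memory should relate to the learning-rate schedule. We answer both questions, up to logarithmic factors, for convex problems whose stochastic gradients have constant magnitude in each coordinate. We assume fixed momentum, no weight decay or numerical offset, and a displacement gain at most polynomial in the horizon $T$. Let $H=\min\{T,(1-\beta_2)^{-1}\}$ be the anchor's memory, and let the coordinatewise distances span a ratio $\rho\le T$. Under the best deterministic schedule, the worst-case normalized error of DA-Adam is $\widetilde\Theta(\min\{\sqrt{\rho/T},1/\sqrt H\})$, while that of Adam is $\widetilde\Theta(\sqrt{\rho/T})$. The ideal rate $1/\sqrt T$ is therefore attainable, but for widely dispersed distances it requires an anchor that remembers almost the whole run. The lower bound holds on a single three-dimensional problem for all schedules at once, including those tuned to that problem.

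## 1 INTRODUCTION

The best fixed learning rate for a coordinate is proportional to the distance that the coordinate must travel. Anonymous (2027) estimates this distance from observed displacement and builds the estimate into AdaGrad, Adam and AMSGrad. The analysis in that paper concerns DA-AdaGrad and compares regret-bound expressions along one fixed trajectory. The variant used for deep learning measures displacement from an exponential moving average with decay $\beta_2$, and has no guarantee. The paper closes by asking when the moving-anchor methods beat their baselines, and how memory, gradient averaging and the schedule should be related.

A moving anchor sees only about $(1-\beta_2)^{-1}$ recent steps, but this alone does not limit the method. The largest displacement is stored forever. It also feeds back into the step size, so small differences between coordinates can compound exponentially. A carefully chosen schedule might therefore collect weak evidence from many short windows. We show that no deterministic schedule does this well enough to gain more than logarithmic factors.

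Our contributions are as follows. The first two concern the model of Section 3, with constant-magnitude gradients, fixed momentum, and no weight decay or numerical offset.

- **A lower bound for every schedule.** On one separable problem in three dimensions, every iterate of DA-Adam and DA-AMSGrad has expected normalized error $\widetilde\Omega(\min\{\sqrt{\rho/T},1/\sqrt H\})$. The hidden factor is polylogarithmic in $T$ and in the largest permitted displacement gain.
- **A matching guarantee.** We prove a regret bound for DA-Adam in terms of the initial coordinatewise distances, without projection. Together, the two bounds determine the worst-case gain over tuned Adam when each method follows its own trajectory.
- **An example with varying magnitudes.** With zero numerical offset, all the distance-aware methods, including DA-AdaGrad, can have constant normalized error for $T$ steps in dimension $T+2$. This happens with exact bounded gradients and any tuning.

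## 2 RELATED WORK

Coin-betting and related methods adapt to an unknown distance at logarithmic cost (McMahan & Orabona, 2014), and can do so in each coordinate (Orabona & Tommasi, 2017). Carmon & Hinder (2024) prove that every algorithm loses a factor of order $\sqrt{\log\rho}$ in expectation when the distance is known only within a factor $\rho$. We borrow their use of weakly biased signs with near and far minimizers. Our lower bound is specific to the moving anchor, and the loss it exhibits is polynomial. Our upper bound does not improve on coin betting. Its role is to show what DA-Adam itself attains.

DoG (Ivgi et al., 2023) and Adam++ (Tao et al., 2026) use one distance statistic, measured from initialization, so their reference point forgets nothing. Exponentially weighted sums of signed steps also drive step-size adaptation in evolution strategies (Hansen & Ostermeier, 2001).

Earlier negative results about Adam's memory concern its second moment. Short memory can prevent convergence (Reddi et al., 2018), and long memory can suppress updates after outliers (Kim, 2026). In our main construction the second-moment estimate is exact at every step, so the obstruction comes from the anchor alone.

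## 3 PRELIMINARIES

Let $F:\mathbb R^d\to\mathbb R$ be convex with minimizer $w^\star$, and start from $w_1=0$. Given the past, the stochastic gradient $g_t$ has mean in $\partial F(w_t)$. We assume that

$$|g_{t,i}|=G_i>0\qquad\text{for all }t,i. \tag{1}$$

Anonymous (2027, Appendices C.3–C.4) uses constant-magnitude gradients to explain why distance-aware scaling should help. Any oracle with known bounds $|g_{t,i}|\le G_i$ can be put in this form by unbiased rounding.

Define

$$\bar d_i:=\max\{1,|w_i^\star|\},\qquad \mathcal B:=\sum_iG_i\bar d_i .$$

The problem has *distance range* $\rho$ if every $\bar d_i\le\rho$. The *normalized error* of $w$ is $(F(w)-F(w^\star))/\mathcal B$. SGD with the ideal rates $\bar d_i/(G_i\sqrt T)$ has average expected normalized error at most $1/\sqrt T$.

We take the numerical offset and the weight decay to be zero. Under (1), the bias-corrected second moment equals $G_i^2$ for both Adam and AMSGrad. DA-Adam and DA-AMSGrad therefore coincide, and their update is

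$$
\begin{aligned}
w_{t+1,i}&=w_{t,i}-\eta_t\,q_{t,i}\,\widehat m_{t,i}/G_i, & q_{t,i}&=\max_{s\le t}\sqrt{1+\gamma x_{s,i}^2},\\
x_{t+1}&=\beta_2x_t+w_{t+1}-w_t, & x_1&=0 .
\end{aligned}\tag{2}
$$

Here $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ with $m_0=0$, and $\widehat m_t=m_t/(1-\beta_1^t)$. The vector $x_t$ is the signed displacement from the anchor, and we call $q_{t,i}$ the *multiplier*. The gain $\gamma=0$ gives Adam. A *schedule* is any deterministic sequence of scalars $\eta_t\ge0$. For $\beta_1,\beta_2\in[0,1)$, we write

$$K:=\frac1{1-\beta_1},\qquad H:=\min\Big\{T,\frac1{1-\beta_2}\Big\}.$$

## 4 A HARD PROBLEM FOR THE MOVING ANCHOR

### 4.1 Construction

Fix $T$, $\rho\ge1$, and an upper limit $\bar\gamma$ on the gain. Set

$$L:=\log\big(eT(1+\bar\gamma)\big),\qquad D:=\min\{\rho,T/H\}.$$

For $v\in\mathbb R^3$, let

$$F(v)=\sum_{i=1}^3G_i\mu_i\,|v_i-w_i^\star|,\qquad G=(D,D,1),\qquad w^\star=(0,0,D), \tag{3}$$

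with slopes

$$\mu_1=\frac1{2T},\qquad \mu_2=\frac{c_2}{\sqrt{TL}},\qquad \mu_3=\frac{c_3}{L^2}\sqrt{\frac DT}.$$

The small constants $c_2,c_3>0$ depend only on $\beta_1$. At $v$, the oracle returns independent coordinates $g_i\in\{\pm G_i\}$ with means $G_i\mu_i\operatorname{sign}(v_i-w_i^\star)$. The problem has distance range $\rho$, minimum value zero, and $\mathcal B=3D$.

The first two coordinates start at their optima and penalize large steps. The third needs large steps, but its drift over $H$ steps is smaller than its noise. The main task is to prove that this drift has little effect on the multiplier, even over the full horizon.

### 4.2 The feedback threshold

The multiplier's feedback has a sharp threshold when the learning rate is constant.

**Proposition 4.1.** *In (2), let $\eta_t=\eta$ and $\theta:=\eta\sqrt\gamma/(1-\beta_2)$. Suppose that both signs of $g_{t,i}$ always have conditional probability at least some fixed $p>0$. Then, almost surely, $q_{t,i}\to(1-\theta^2)^{-1/2}$ if $\theta<1$, and $q_{t,i}\to\infty$ if $\theta\ge1$.*

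Appendix E gives the proof. Neither limit depends on the distance to the solution. The CIFAR experiments of Anonymous (2027) start at $\theta\approx39$, so a useful lower bound must also cover schedules that let noise amplify the multiplier.

## 5 THEORETICAL RESULTS

**Theorem 5.1 (Lower bound).** *For each $\beta_1\in[0,1)$ there is $c>0$ with the following property. Let $T\ge1$, $\rho\ge1$, $\beta_2\in[0,1)$ and $\bar\gamma\ge0$. Run (2) on problem (3) with any $\gamma\in[0,\bar\gamma]$ and any schedule. Then, for every $t\le T+1$,*

$$\mathbb E\big[F(w_t)-F(w^\star)\big]\ \ge\ \frac{c\,\mathcal B}{L^4}\,\min\Big\{\sqrt{\frac\rho T},\ \frac1{\sqrt H}\Big\}. \tag{4}$$

*If $\beta_1=0$, the bound also holds for the uniform average of any fixed nonempty set of these iterates.*

Appendices A–C give the proof. Summing (4) over $t$ gives a lower bound on the expected regret. Each term in the minimum is attained up to logarithms.

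**Theorem 5.2 (Upper bounds).** *Run (2) with $\eta_t=\eta(1-\beta_1^t)$ on any gradient sequence satisfying (1). Let $w^\star$ be any comparator.*

*(a) If $\gamma=1$, $N=\lceil H/4\rceil$ and $\eta=1/(20K\sqrt N)$, then*

$$\frac1N\sum_{t=1}^N\langle g_t,w_t-w^\star\rangle\le\frac{88K}{\sqrt H}\sum_iG_i\bar d_i\log(16\bar d_i).$$

*(b) If $\gamma=0$, $\eta=K^{-1}\sqrt{\rho/T}$ and every $\bar d_i\le\rho$, then*

$$\frac1T\sum_{t=1}^T\langle g_t,w_t-w^\star\rangle\le K\mathcal B\sqrt{\rho/T}.$$

Appendix D gives the proof. Part (b) is the usual SGD bound with momentum. Part (a) requires no knowledge of the distances. By convexity, both parts bound the average expected suboptimality for every convex $F$, separable or not.

**When does the moving anchor improve on Adam?** Let $\mathcal E(\bar\gamma)$ be the supremum, over problems satisfying (1) with distance range $\rho$, of

$$\inf_{\gamma\le\bar\gamma,\ (\eta_t)}\ \min_{t\le T+1}\ \mathbb E\big[F(w_t)-F(w^\star)\big]/\mathcal B .$$

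Thus $\mathcal E(0)$ is the worst-case error of Adam tuned separately on each problem.

**Corollary 5.3.** *Fix $\beta_1$ and $k\ge0$. For $1\le\rho\le T$ and $1\le\bar\gamma\le T^k$, up to factors polylogarithmic in $T$,*

$$\mathcal E(0)=\widetilde\Theta\big(\sqrt{\rho/T}\big),\qquad \mathcal E(\bar\gamma)=\widetilde\Theta\Big(\min\big\{\sqrt{\rho/T},\,1/\sqrt H\big\}\Big).$$

*Proof.* Combine Theorems 5.1 and 5.2. When $\gamma=0$ the iterates do not depend on $\beta_2$, so Theorem 5.1 applies with $H=1$. □

Up to logarithms, the gain over Adam is $\max\{1,\sqrt{\rho H/T}\}$. This gives three regimes.

| Anchor memory | Error of tuned DA-Adam | Gain over tuned Adam |
|---|---|---|
| $H\le T/\rho$ | $\sqrt{\rho/T}$ | $1$ |
| $T/\rho<H<T$ | $\sqrt{1-\beta_2}$ | $\sqrt{\rho H/T}$ |
| $H=T$ | $1/\sqrt T$ | $\sqrt\rho$ |

In the middle regime, the first $\lceil H/4\rceil$ steps already attain the best worst-case rate. The rest of the run can improve it only by logarithmic factors.

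**Can the magnitude assumption be dropped?** Call a method *scale-invariant* if it applies one deterministic rule to each coordinate's gradient history, and multiplying that history by a positive constant does not change the result. With zero offset, this includes DA-AdaGrad, DA-AdamW and DA-AMSGrad for all hyperparameters. Here the adaptive step is taken to be zero when its denominator vanishes.

**Proposition 5.4.** *Let $n=T+1$, and define on $\mathbb R^{n+1}$*

$$F(v)=\max\Big\{0,\ \ n-v_0-\frac1n\sum_{i=1}^nv_i,\ \ v_1,\dots,v_n\Big\}.$$

*This function has coordinatewise gradient bounds $G_i=1$, minimizer $(n,0,\dots,0)$, and $\mathcal B=2n$. Run a scale-invariant method from zero for $T$ steps, using exact gradients of active affine pieces. Then every linear combination of its iterates has normalized error at least $1/6$.*

Appendix E gives the proof. Rounding these exact gradients randomly to $\pm1$ restores (1). Theorem 5.2(a) with $H=T$ then reduces the expected normalized error to $O(\log T/\sqrt T)$ for fixed $\beta_1$.

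## 6 CONCLUSION

For constant-magnitude gradients, anchor memory determines how much distance-aware scaling can gain in the worst case. Neither a schedule nor a fixed amount of momentum substitutes for it. This suggests tying the anchor's decay to the training horizon rather than to the second-moment estimate.

The results have several limits. The constants depend on $\beta_1$, and the logarithmic gap is not closed. The lower bound does not cover weight decay, or iterate averaging combined with momentum, and it becomes weak for exponentially large $\gamma$. These worst-case bounds also make no numerical prediction about neural-network training.

## A SCALAR PRELIMINARIES

In Appendices A–C, the positive constants $c$ and $C$ depend only on $\beta_1$ and may change between occurrences.

### A.1 The recursion in one coordinate

Drop the coordinate index, and set

$$\zeta_t=-g_t/G\in\{\pm1\},\qquad \alpha_t=\eta_t\frac{1-\beta_1}{1-\beta_1^t},\qquad \kappa_t=\sqrt\gamma\,\alpha_t .$$

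Update (2) becomes

$$w_{t+1}=w_t+\alpha_tq_t\xi_t,\qquad \xi_t=\beta_1\xi_{t-1}+\zeta_t,\qquad \xi_0=0,$$

and $|\xi_t|\le K$. The variables $w_t,x_t,q_t$ are measurable with respect to $\mathcal F_{t-1}=\sigma(\zeta_1,\dots,\zeta_{t-1})$. Since $z\mapsto\sqrt{1+\gamma z^2}$ is $\sqrt\gamma$-Lipschitz,

$$q_t\le q_{t+1}\le(1+K\kappa_t)q_t. \tag{5}$$

Define $y_t=\sqrt\gamma\,x_t/q_t$ and $h_t=\log(q_{t+1}/q_t)$. Then

$$e^{h_t}y_{t+1}=\beta_2y_t+\kappa_t\xi_t,\qquad y_{t+1}^2\le1-q_{t+1}^{-2}, \tag{6}$$

with equality in the second relation whenever $h_t>0$.

Write $\mathbb P_0$ and $\mathbb E_0$ for independent uniform signs. Given the past, $\sqrt\gamma\,x_{t+1}$ is a constant plus $\kappa_tq_t\zeta_t$. Since $q_{t+1}\ge\sqrt\gamma\,|x_{t+1}|$,

$$\mathbb P_0(q_{t+1}\ge\kappa_tq_t\mid\mathcal F_{t-1})\ge\tfrac12,\qquad \mathbb E_0[q_{t+1}\mid\mathcal F_{t-1}]\ge\kappa_tq_t. \tag{7}$$

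### A.2 Probabilistic tools

Let $M$ be a finite martingale starting at zero, and let $S^2$ be the sum of its squared increments. The inequalities of Burkholder (1973) and Davis (1970) state, respectively, that

$$\mathbb P(S\ge\lambda)\le\frac{3\,\mathbb E|M_T|}{\lambda}\quad(\lambda>0),\qquad \mathbb E\max_t|M_t|\le C\,\mathbb ES. \tag{8}$$

Now consider at most $n$ consecutive signs whose conditional means satisfy $|b_t|\le\mu\le1/2$. Their likelihood ratio against uniform signs is $\ell=\prod_t(1+b_t\zeta_t)$. Under either law, $\log\ell$ is within $2n\mu^2$ of a martingale with increments at most $2\mu$. This uses $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$. The Azuma–Hoeffding inequality therefore gives, under either law,

$$\mathbb P(|\log\ell|>\delta)\le2\exp\Big(-\frac{\delta^2}{32n\mu^2}\Big)\qquad\text{if }4n\mu^2\le\delta. \tag{9}$$

## B CONTROL OF THE MULTIPLIER

### B.1 Comparing two runs

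By (6), $y_t$ behaves like a walk reflected in an interval, and $\log q_t$ records the amount of reflection. The next lemma is an analogue of the Lipschitz property of the Skorokhod map (see Kruk et al., 2007).

**Lemma B.1.** *Consider two runs, unprimed and primed, with the same parameters and arbitrary signs. Define*

$$\Phi_t=\log\frac{q_t'}{q_t}+|y_t'-y_t|+\frac1{2(q_t')^2}.$$

*Then $\Phi_{t+1}\le\max\{3,\ \Phi_t+\kappa_t|\xi_t'-\xi_t|\}$.*

*Proof.* If $q'_{t+1}<q_{t+1}$, then $\Phi_{t+1}\le3$. Assume otherwise, and abbreviate $Y=y_{t+1}$, $Y'=y'_{t+1}$, $h=h_t$ and $h'=h'_t$. By (6) and $h\ge0$,

$$|e^{h'-h}Y'-Y|\le|e^{h'}Y'-e^hY|\le|y'_t-y_t|+\kappa_t|\xi'_t-\xi_t|. \tag{10}$$

If $h'\le h$, the left side is at least $|Y'-Y|+h'-h$. The claim follows because the last term of $\Phi$ is nonincreasing.

If $h'>h$, then $|Y'|=\sqrt{1-(q'_{t+1})^{-2}}\ge|Y|$. The left side of (10) therefore equals

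$$|Y'-Y|+|Y'|(e^{h'-h}-1)\ \ge\ |Y'-Y|+h'-h-\frac{h'}{(q'_{t+1})^2}.$$

Since $2h'\le e^{2h'}-1$, the final fraction is at most $\frac12(q'_t)^{-2}-\frac12(q'_{t+1})^{-2}$. This proves the claim. □

### B.2 Weak drift does not enlarge the multiplier

We couple biased and uniform signs so that they agree on most blocks of time. The coupling makes a mismatch unlikely even after conditioning on either entire run. Mismatches therefore rarely coincide with growth of the multiplier.

**Lemma B.2.** *Let $\bar L\ge1$ satisfy $T\le e^{\bar L}$ and $\max_t\kappa_t\le e^{\bar L}$. Let the signs $\zeta'$ have conditional means at most $\mu\le c/(\bar L^2\sqrt H)$ in absolute value. They can be coupled with uniform signs $\zeta$ so that, with probability at least $0.9$,*

$$q_{T+1}\le e^{\bar L}\quad\Longrightarrow\quad q'_t\le e^9q_t\ \text{ for all }t\le T+1 .$$

*Proof.* **Blocks.** Divide the steps into blocks of length

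$$n=\big\lceil(2+\log 2K)\,K\bar L/(1-\beta_2)\big\rceil,$$

with the last block possibly shorter. Each block has length at most $\min\{n,T\}\le C\bar LH$, and

$$2Ke^{\bar L}\beta_1^n\le1/T,\qquad 2\beta_2^n\le1/T. \tag{11}$$

**The coupling.** Given both pasts, let $P$ and $Q$ be the laws of the next block of $\zeta$ and of $\zeta'$. Couple them maximally. A mismatch in which the $\zeta$-block equals $\omega$ then has probability $(P(\omega)-Q(\omega))_+$. The symmetric statement holds for $\zeta'$.

Set $\delta=1/(120(\bar L+11))$. Call a mismatch *mild* if $|\log(Q/P)|\le\delta$ at both sampled blocks. By (9) and a union bound, all mismatches are mild except with probability at most

$$4T\exp\big(-\delta^2/(C\bar LH\mu^2)\big)\le1/20,$$

provided $c$ is small enough.

Given both pasts and either one of the new blocks, a mild mismatch has probability at most $1-e^{-\delta}\le\delta$. Moreover, given both pasts, the law of each sequence's future depends only on its own past. Hence a mild mismatch in a given block has probability at most $\delta$ conditionally on all of $\zeta$. The same holds conditionally on all of $\zeta'$.

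Call a step *marked* if its block, or one of the two preceding blocks, is a mild mismatch. Let $\Delta_t$ be the increment of $\min\{\log q,\bar L+11\}$ at step $t$, and define $\Delta'_t$ likewise. Each is a function of its own sign sequence and has total at most $\bar L+11$. Therefore

$$\mathbb E\sum_{t\text{ marked}}(\Delta_t+\Delta'_t)\le6\delta(\bar L+11)=1/20 .$$

With probability at least $0.9$, all mismatches are mild and

$$\sum_{t\text{ marked}}(\Delta_t+\Delta'_t)\le1. \tag{12}$$

**Comparison on this event.** Assume $q_{T+1}\le e^{\bar L}$, and suppose that $\tau$ is the first step with $q'_{\tau+1}>e^9q_{\tau+1}$. For $t\le\tau$ we have $\log q'_t\le\bar L+9$. By (12), the truncation is inactive at every marked step $t\le\tau$. At these steps $h_t=\Delta_t$ and $h'_t=\Delta'_t$.

If the signs agree on a block and on its predecessor, (11) gives $\kappa_t|\xi'_t-\xi_t|\le1/T$ throughout the block. By Lemma B.1, each unmarked step increases $\max\{3,\Phi\}$ by at most $1/T$.

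Now take a maximal marked stretch $I$ that ends before $\tau$. Its last block has length $n$, and the signs agree on that block and on its predecessor. On that block, (6) and the inequality $e^h-1\le2h$ for $0\le h\le1$ give

$$|y'_{t+1}-y_{t+1}|\le\beta_2|y'_t-y_t|+1/T+2(h_t+h'_t).$$

By (11), at the end of $I$ we have $|y'-y|\le2n/T+2\sum_I(h_t+h'_t)$. Thus $\Phi$ increases across $I$ by at most $2|I|/T+3\sum_I(h_t+h'_t)$.

Since $\Phi_1=1/2$, these bounds and (12) give $\Phi\le3+2+3=8$ after every unmarked step up to $\tau$. Within a marked stretch, $\log(q'/q)$ rises by at most one more. Hence $q'_{\tau+1}\le e^9q_{\tau+1}$, a contradiction. □

### B.3 A reverse moment inequality

The next lemma controls rare, very large multipliers. Its proof uses time splitting in the manner of Khas'minskii (1959).

**Lemma B.3.** *Let $\Lambda:=1+\log\mathbb E_0q_{T+1}^2$. Then $\Lambda\le C(1+\log\mathbb E_0q_{T+1})$.*

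*Proof.* Set $\lambda_t=\mathbb E_0h_t$, $\lambda=\sum_t\lambda_t$ and $\bar q=e^{2\lambda}$. By Markov's inequality, $\mathbb P_0(q_s\le\bar q)\ge1/2$ for every $s\le T+1$. By (7) and (5),

$$\kappa_t\le e^{2\lambda_t},\qquad h_t\le\log(2K)+2\lambda_t. \tag{13}$$

Let $C_1=4+4K^2$, $C_2=C_1+\log(1+2K)$ and $p=e^{-2C_2}/4$. Call an interval of steps *light* if its $\lambda_t$ sum to at most $p$. On a light interval, $\kappa_t\le2$ and $h_t\le\log(1+2K)$.

We claim that if $[s,t]$ is light and $q_s\ge\bar q$, then

$$\mathbb P_0\big(\log(q_{t+1}/q_s)\ge C_1\mid\mathcal F_{s-1}\big)\le2p. \tag{14}$$

To prove this, form a second run, denoted by tildes, with fresh signs before $s$ and the same signs from $s$ onward. Then $\sum_{r=s}^t\kappa_r|\xi_r-\tilde\xi_r|\le4K^2$. The event $\tilde q_s\le\bar q$ is independent of the original run and has probability at least $1/2$. On this event, Lemma B.1 with the original run primed gives

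$$\log(q_{t+1}/q_s)\le\log(\tilde q_{t+1}/\tilde q_s)+3+4K^2 .$$

Given $\mathcal F_{s-1}$, the second run has law $\mathbb P_0$. Hence $\log(\tilde q_{t+1}/\tilde q_s)\ge1$ has probability at most $p$, which proves (14).

Let $Z$ be the increase of $\log\max\{q,\bar q\}$ over a light interval. Apply (14) at the first time in the interval when $q\ge\bar q$, and again whenever $\log q$ has risen by a further $C_1$. Each overshoot is at most $\log(1+2K)$. Thus, conditionally on the past, $\mathbb P_0(Z>(k+1)C_2)\le(2p)^k$ for all $k\ge0$. By the choice of $p$, the conditional expectation of $e^{2Z}$ is at most $C$.

A greedy partition splits the steps into at most $1+\lambda/p$ light intervals and at most $\lambda/p$ single steps. Using (13) for the single steps,

$$\mathbb E_0q_{T+1}^2\le\bar q^{\,2}\,C^{1+\lambda/p}\,(2K)^{2\lambda/p}\,e^{4\lambda}.$$

Finally, $\lambda\le\log\mathbb E_0q_{T+1}$ by Jensen's inequality. □

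## C PROOF OF THE LOWER BOUND

### C.1 Large steps leave noise in the final iterate

We use a version of the auxiliary sequence for heavy-ball momentum (Ghadimi et al., 2015). Define

$$a_{T+1}=0,\qquad a_t=\alpha_t+\beta_1a_{t+1},\qquad z_t=w_{t+1}+\beta_1a_{t+1}q_{t+1}\xi_t .$$

Then $z_0=0$, $z_T=w_{T+1}$, and

$$z_t-z_{t-1}=a_tq_t\zeta_t+e_t,\qquad e_t:=\beta_1a_{t+1}(q_{t+1}-q_t)\xi_t. \tag{15}$$

For $0\le r\le T$, put

$$N_r=\sum_{t>r}a_tq_t\zeta_t,\qquad S_r=\Big(\sum_{t>r}a_t^2q_t^2\Big)^{1/2},\qquad R_r=\sum_{t>r}|e_t| .$$

**Lemma C.1.** *Let $W=\mathbb E_0|w_{T+1}|$. For every $\lambda>0$,*

$$\mathbb E_0q_{T+1}\le1+C\Lambda^2\sqrt\gamma\,W,\qquad \mathbb P_0(S_0\ge\lambda)\le C\Lambda^2W/\lambda .$$

*Proof.* **A square-function estimate.** We first show that

$$\mathbb E_0S_r\le C\Lambda\,\mathbb E_0|N_r|. \tag{16}$$

Let $s=\mathbb E_0S_r$, which we may assume positive, and let $J=\mathbb E_0q_{T+1}^2$. Since $1\le q_t\le q_{T+1}$, we have $S_r\le s\,q_{T+1}$. Integrate the tail of $S_r$, using (8) on $[s/4,4sJ]$ and Chebyshev's inequality above $4sJ$. This gives

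$$s\le s/4+3\,\mathbb E_0|N_r|\log(16J)+s/4,$$

which proves (16).

If $\gamma=0$, then $q_t=1$ and $e_t=0$, so the lemma follows from (8). Assume from now on that $\gamma>0$.

**The final small steps.** Set $\nu=c/\Lambda\le1/(4K)$. Let $r$ be the last index with $\sqrt\gamma\,a_r>\nu$, or zero if there is none. Put $X=\max_{r<t\le T+1}|w_t-w_{r+1}|$.

For $t>r$, the difference $x_t-\beta_2^{t-r-1}x_{r+1}$ equals $w_t$ minus a convex combination of $w_{r+1},\dots,w_t$. Consequently,

$$q_{T+1}-q_{r+1}\le2\sqrt\gamma\,X,\qquad R_r\le2K\nu X\le X/2 .$$

By (15) and the definition of $z_t$,

$$X\le\max_{t\ge r}\Big|\sum_{j=r+1}^ta_jq_j\zeta_j\Big|+R_r+2KS_r .$$

Davis's inequality now gives $\mathbb E_0X\le C\,\mathbb E_0S_r$, and hence $\mathbb E_0R_r\le C\nu\,\mathbb E_0S_r$. By conditional Jensen and (15),

$$\mathbb E_0|z_r|\le\mathbb E_0|z_r+N_r|\le W+C\nu\,\mathbb E_0S_r .$$

It follows that $\mathbb E_0|N_r|\le2W+C\nu\,\mathbb E_0S_r$. Substitute this into (16). For small $c$, the term containing $\nu$ can be absorbed, and we obtain

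$$\mathbb E_0S_r\le C\Lambda W,\qquad \mathbb E_0|z_r|\le CW,\qquad \mathbb E_0(q_{T+1}-q_{r+1})\le C\Lambda\sqrt\gamma\,W. \tag{17}$$

**The last large step.** If $r=0$, the first assertion follows from (17). Otherwise, $|e_r|\le KS_r$ gives

$$a_r\mathbb E_0q_r\le\mathbb E_0|z_{r-1}+a_rq_r\zeta_r|=\mathbb E_0|z_r-e_r|\le C\Lambda W .$$

By (5) and $\alpha_r\le a_r$, we have $q_{r+1}\le(\nu^{-1}+K)\sqrt\gamma\,a_rq_r$. Together with (17), this proves the first assertion.

**The full remainder.** We have $\sqrt\gamma\,a_{t+1}\le2K+\sum_{j>t:\,\kappa_j>2}\kappa_j$. Summing against $q_{t+1}-q_t$ gives

$$\sqrt\gamma\,R_0\le2K^2(q_{T+1}-1)+K\sum_{j:\,\kappa_j>2}\kappa_jq_j .$$

For $\kappa_j>2$, (7) implies $\kappa_j\mathbb E_0q_j\le2\,\mathbb E_0(q_{j+1}-q_j)$. The first assertion therefore gives $\mathbb E_0R_0\le C\Lambda^2W$. Hence $\mathbb E_0|N_0|\le C\Lambda^2W$, and (8) proves the second assertion. □

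### C.2 Proof of Theorem 5.1

It suffices to treat $w_{T+1}$, since setting the later learning rates to zero freezes any earlier iterate. Let $\mathbb P_i$ and $\mathbb E_i$ refer to the scalar run in coordinate $i$ of (3). The minimum in (4) equals $\sqrt{D/T}\le1$. Suppose, for a contradiction, that

$$\mathbb EF(w_{T+1})\le c_*\,D\sqrt{D/T}\,/L^4. \tag{18}$$

The constant $c_*\le1$ will be chosen last.

**The first coordinate bounds the multiplier.** By (18), $\mathbb E_1|w_{T+1}|\le2T$. Every sign sequence has likelihood ratio $d\mathbb P_1/d\mathbb P_0\ge(1-1/(2T))^T\ge1/2$, so $W\le4T$. Lemmas B.3 and C.1 give

$$\Lambda\le C\big(1+\log(1+C\Lambda^2\sqrt{\bar\gamma}\,T)\big),$$

and therefore $\Lambda\le CL$. This constant does not depend on $c_2$, $c_3$ or $c_*$.

**The second coordinate bounds the steps.** Since $S_0\ge\|a\|_2$ on every path, Lemma C.1 gives $\|a\|_2\le C\Lambda^2W$. Also $|w_{T+1}|\le K\sqrt T\,\|a\|_2\,q_{T+1}$. Hence $(\mathbb E_0w_{T+1}^2)^{1/2}\le e^{CL}W$.

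Let $\ell=d\mathbb P_2/d\mathbb P_0$. By Cauchy–Schwarz,

$$W\le2\,\mathbb E_2|w_{T+1}|+e^{CL}W\,\mathbb P_0(\ell<1/2)^{1/2}.$$

By (9), the last probability is at most $2\exp(-cL/c_2^2)$. Fix $c_2$ so small that the final term is at most $W/2$. Then (18) yields

$$W\le4\,\mathbb E_2|w_{T+1}|\le Cc_*\sqrt D/L^{7/2}. \tag{19}$$

**The third coordinate cannot arrive.** Choose $\bar L=CL$ with $\bar L\ge\max\{L,\Lambda+3\}$. Then $\mathbb P_0(q_{T+1}>e^{\bar L})\le0.1$, and (7) gives $\kappa_t\le\mathbb E_0q_{T+1}\le e^{\bar L}$. By Lemma C.1 and (19),

$$\mathbb P_0\big(S_0>Cc_*\sqrt D/L\big)\le0.1 .$$

Since $\mu_3\le c_3/(L^2\sqrt H)$, we can fix $c_3$ so that Lemma B.2 applies to $\mathbb P_3$. Thus, with $\mathbb P_3$-probability at least $0.7$,

$$S_0\le\sigma:=Cc_*\sqrt D/L,\qquad \log q_{T+1}\le CL. \tag{20}$$

Let $b_t=\mathbb E_3[\zeta_t\mid\mathcal F_{t-1}]$. By (15),

$$w_{T+1}=\sum_ta_tq_t(\zeta_t-b_t)+\sum_ta_tq_tb_t+\sum_te_t .$$

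Stop the first sum just before the predictable quantity $\sum_{j\le t}a_j^2q_j^2$ exceeds $\sigma^2$. The stopped martingale has variance at most $\sigma^2$, so it exceeds $10\sigma$ in absolute value with probability at most $0.01$.

On the event (20), no stopping occurs. The second sum is then at most $\mu_3\sqrt T\sigma\le\sqrt D\,\sigma$ in absolute value. For the third,

$$\sum_t|e_t|\le KS_0\sum_t(1-q_t/q_{t+1})\le KS_0\log q_{T+1}\le CL\sigma .$$

With probability at least $1/2$, therefore,

$$|w_{T+1}|\le C(L+\sqrt D)\sigma\le Cc_*D\le D/2,$$

once $c_*$ is small. The third coordinate alone then contributes at least $\mu_3D/4=c_3D\sqrt{D/T}/(4L^2)$ to the expected objective. This contradicts (18) if $c_*<c_3/4$. Since $\mathcal B=3D$, (4) follows.

**Averages when $\beta_1=0$.** Let $\omega_t$ be the fraction of averaged indices that exceed $t$. Set $\alpha_t=0$ wherever $\omega_t=0$, which does not change the average. Redefine $a_t=\omega_t\alpha_t$. The average is then exactly $N_0$, and $\alpha_t\le(T+1)a_t$.

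Put $W=\mathbb E_0|N_0|$. The second assertion of Lemma C.1 follows directly from (8). The first holds with an extra factor $(T+1)^{3/2}$, by (16) and

$$q_{T+1}\le1+\sqrt\gamma\sum_t\alpha_tq_t\le1+\sqrt\gamma\,(T+1)^{3/2}S_0 .$$

This factor enters the argument only inside the logarithm that bounds $\Lambda$. The preceding three steps therefore apply with $N_0$ in place of $w_{T+1}$ and with $e_t=0$. □

## D PROOF OF THE UPPER BOUNDS

Work in one coordinate, rescale so that $G=1$, and write $u$ for the comparator. The update is $w_{t+1}=w_t-\eta q_tm_t$, with $|m_t|\le1$. Following Alacaoglu et al. (2020), write $g_t=m_t+(K-1)(m_t-m_{t-1})$. For any $N$, summation by parts gives

$$\sum_{t=1}^Ng_t(w_t-u)\le\sum_{t=1}^Nm_t(w_t-u)+(K-1)\Big(\eta\sum_{t=1}^Nq_t+|w_{N+1}-u|\Big). \tag{21}$$

*Proof of Theorem 5.2(a).* Put $Q=q_{N+1}$. By (2), $w_t-x_t=(1-\beta_2)\sum_{s<t}x_s$. Since $x_1=0$ and $(N-1)(1-\beta_2)\le1/4$,

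$$|w_t-x_t|\le\tfrac14\max_{s\le t}|x_s|\qquad(t\le N+1).$$

It follows that $|w_{N+1}|\le5Q/4$. It also follows that $w_{t+1}^2\ge(q_{t+1}^2-1)/2$ whenever $q_{t+1}>q_t$, because $|x_{t+1}|$ is then a new maximum. Therefore

$$
\begin{aligned}
\sum_{t=1}^Nm_tw_t&=\sum_{t=1}^N\frac{w_t^2-w_{t+1}^2}{2\eta q_t}+\frac\eta2\sum_{t=1}^Nq_tm_t^2\\
&\le-\frac1{4\eta}\sum_{t=1}^N(q_{t+1}^2-1)\Big(\frac1{q_t}-\frac1{q_{t+1}}\Big)+\frac{\eta NQ}2
\ \le\ -\frac{Q-2}{4\eta}+\frac{\eta NQ}2 .
\end{aligned}
$$

Next, $-\eta m_t=y_{t+1}q_{t+1}/q_t-\beta_2y_t$, and $q_{t+1}/q_t\le1+\eta\le2$. Summing, and using $z-1\le2\log z$ on $[1,2]$, gives

$$\eta\Big|\sum_{t=1}^Nm_t\Big|\le1+(N-1)(1-\beta_2)+\sum_{t=1}^N\Big(\frac{q_{t+1}}{q_t}-1\Big)\le\frac54+2\log Q .$$

Insert both estimates into (21), and let $\bar d=\max\{1,|u|\}$. The choice of $\eta$ ensures $K\eta^2N+5K\eta/4\le1/8$. Hence

$$\eta\sum_{t=1}^Ng_t(w_t-u)\le\frac12+2\bar d+2\bar d\log Q-\frac Q8\le\frac12+2\bar d\log(16\bar d)\le2.2\,\bar d\log(16\bar d).$$

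The middle inequality maximizes over $Q$, with maximizer $Q=16\bar d$. Finally, $1/(\eta N)\le40K/\sqrt H$. Multiplying by $G_i$ and summing over coordinates proves the claim. □

*Proof of Theorem 5.2(b).* Here $q_t=1$. Let $\Delta=|w_{T+1}-u|$. Telescoping in (21) with $N=T$ gives

$$\sum_{t=1}^Tg_t(w_t-u)\le\frac{u^2-\Delta^2}{2\eta}+\Big(K-\frac12\Big)\eta T+(K-1)\Delta\le\frac{u^2}{2\eta}+\frac{K^2\eta T}2 .$$

Since $u^2\le\rho\bar d$, the right side is at most $K\bar d\sqrt{\rho T}$. Multiply by $G_i$ and sum over coordinates. □

## E PROOFS OF THE PROPOSITIONS

*Proof of Proposition 4.1.* Since $|\widehat m_t|\le G$, (2) gives $\sqrt\gamma\,|x_{t+1}|\le\theta q_t$. If $\theta<1$, induction yields $q_t^2\le1/(1-\theta^2)$.

Almost surely, arbitrarily long runs of equal signs occur arbitrarily late. Suppose that $q_t$ increases to a finite limit $q_\infty$. Then $x_t$ is bounded. Along increasingly long and late runs, $|\widehat m_t|/G$ approaches $1$ and $\sqrt\gamma\,|x_t|$ approaches $\theta q_\infty$. Hence $q_\infty^2\ge1+\theta^2q_\infty^2$. This identifies the limit when $\theta<1$, and is impossible when $\theta\ge1$. □

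*Proof of Proposition 5.4.* The oracle is called $T<n$ times, so the gradient of some piece $v_j$ is never returned. The gradient history of coordinate $j$ is then exactly $1/n$ times that of coordinate $0$. By scale invariance, $v_j=v_0$ at every iterate, and hence at every linear combination $v$ of iterates. With $M=\max_{1\le i\le n}v_i$, we obtain

$$F(v)\ge\max\{n-2M,\ M\}\ge n/3=\mathcal B/6 .$$

The minimum of $F$ is zero, which proves the claim. □
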